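# A SHORT PROOF OF FINITE TERMINATION FOR THE DOUBLE BUNDLE METHOD IN NONSMOOTH DC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double bundle method of Joki, Bagirov, Karmitsa, Mäkelä, and Taheri minimizes a difference of two convex (DC) functions on $\mathbb{R}^n$. Its authors proved that it stops after finitely many steps at an approximate Clarke stationary point if the subdifferentials of both components are polytopes and the initial level set is compact. We give a short proof of this theorem for the same method, assumptions, and parameters. Both inner loops are handled by one observation: the vectors they collect are bounded and stay a fixed distance apart. The Clarke subgradients needed by the method are justified by the signs of finitely many polynomials and a single difference quotient. Only textbook properties of subgradients are used without proof.

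**Key words.** DC functions, nonsmooth optimization, bundle methods, Clarke stationarity, finite termination

**AMS subject classifications.** 90C26, 49J52, 65K05

## 1. Introduction.

Many nonconvex objectives come with a representation $f=f_1-f_2$ in which $f_1$ and $f_2$ are convex. Local methods for such DC functions work with subgradients of the two components, and they usually stop when $\partial f_1(x)$ and $\partial f_2(x)$ nearly intersect. This test can be passed at a point where $f$ is smooth and has a nonzero gradient.

The double bundle method (DBDC) of Joki, Bagirov, Karmitsa, Mäkelä, and Taheri [9] removes this weakness. It adds to the proximal bundle method of [8] an escape procedure, which either certifies approximate Clarke stationarity or finds a better point; see also the later chapter [7]. The main result of [9], Theorem 5.9 there, is that the DBDC terminates with such a certificate when the components have polytope subdifferentials and the initial level set is compact.

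Related procedures have been analyzed more recently by Kong and Lewis [11] and by Gebken [4]. These use other line searches, take subgradients of $f$ itself from an oracle, and have no DC cutting plane model, so their results do not cover the DBDC. We are not aware of a proof for the DBDC shorter than the original one.

In this paper, we prove the theorem in full by a shorter route. There are three simplifications.

1. In [9, Theorems 4.1 and 4.8, Lemmas 4.5–4.7], Clarke subgradients are obtained through semismoothness, upper semicontinuity, nested sets of maximizers, and two rounds of perturbation estimates. Lemma 3.1 replaces these five results and uses none of these tools.
2. The escape procedure is treated in [9, Lemma 4.10, Theorem 4.11] by a contraction estimate with an auxiliary descent parameter. We need only the one-line inequality (8), which keeps the collected subgradients apart.
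3. The main iteration is treated in [9, Remark 5.6, Theorem 5.8] by passing to the limit along nested subsequences. This requires bounds on both bundles and their linearization errors, and a positive lower bound on the proximity parameter. We show instead that the stored trial points stay apart, using only a bound on the subgradients of $f_1$.

The underlying ideas have a long history. Separation of trial points is the classical way to analyze Kelley's method [10]; see [12, Proposition 1]. Separation of subgradients appears in the treatment of convex bundling in [5, Chapter IX]. Breaking ties by powers of a small parameter goes back to Charnes [1]. Subtracting points exposed by a common direction is the idea of the Demyanov difference [3]. For differences of max-type functions, Horta and Roshchina [6] obtain Clarke subgradients from the local linearity of $f'(x;\cdot)$ and a lemma of Pang and Ralph [14], and our Lemma 3.1(ii) is in the same spirit. The basic model estimates, which we reprove, and the final count of descent steps come from [8, 9]. Our contribution is to reduce the whole analysis of the DBDC to these elementary arguments.

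Section 2 lists the standard facts that we use. Section 3 deals with the escape procedure, and section 4 completes the proof. Section 5, on which the proof does not depend, recovers the iteration bound of [9] for the escape procedure and relaxes the assumptions. Section 6 concludes.

## 2. Preliminaries.

Throughout, $f=f_1-f_2$, where $f_1,f_2:\mathbb{R}^n\to\mathbb{R}$ are convex. The norm is Euclidean, and $B_\varepsilon(x)$ is the open ball of radius $\varepsilon$ about $x$.

Each $f_i$ is locally Lipschitz, its subdifferentials $\partial f_i(x)$ are nonempty, convex, and compact, and its subgradients are bounded on bounded sets. Its directional derivative is

$$f_i'(x;d)=\max\{\xi^Td \mid \xi\in\partial f_i(x)\}. \tag{1}$$

These facts are in [15, Theorems 23.4 and 24.7]. We write $G_i(x;d)$ for the set of maximizers in (1). Clearly $f'(x;d)=f_1'(x;d)-f_2'(x;d)$.

The *Clarke subdifferential* of $f$ is

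$$\partial f(x)=\{\xi \mid \xi^Tv\le f^\circ(x;v)\ \text{ for all } v\},\qquad f^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}. \tag{2}$$

By [2, Theorem 2.5.1], this is the convex hull of the limits of gradients at points tending to $x$, which is the definition used in [9]. The *Goldstein $\varepsilon$-subdifferential* is

$$\partial^G_\varepsilon f(x)=\operatorname{cl}\operatorname{conv}\bigcup_{y\in B_\varepsilon(x)}\partial f(y).$$

The point $\bar u$ of least norm in a nonempty compact convex set $C$ satisfies

$$u^T\bar u\ge\|\bar u\|^2\quad\text{for all }u\in C. \tag{3}$$

Finally, a sequence is *separated* if, for some $\gamma>0$, any two terms with different indices are at distance at least $\gamma$. By the Bolzano–Weierstrass theorem, *a bounded separated sequence in $\mathbb{R}^n$ is finite*.

## 3. Certifying approximate Clarke stationarity.

The escape procedure needs a Clarke subgradient of $f$ that reproduces the derivative in a given direction. It obtains one from the components by perturbing that direction.

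### 3.1. Choice of perturbed directions.

The first assumption of [9] is the following.

*Assumption* A1. For every $x\in\mathbb{R}^n$, both $\partial f_1(x)$ and $\partial f_2(x)$ are polytopes.

We call $\bar d$ *admissible for* $(x,d)$ if, for $i=1,2$, the set $G_i(x;\bar d)$ consists of a single point and this point lies in $G_i(x;d)$. As in [9], we take any signs $g_1,\dots,g_n\in\{-1,1\}$ and put

$$\bar d(\alpha)=d+(\alpha g_1,\alpha^2g_2,\dots,\alpha^ng_n). \tag{4}$$

**Lemma 3.1.** *Suppose that Assumption* A1 *holds, and let $x,d\in\mathbb{R}^n$.*

(i) *The direction $\bar d(\alpha)$ is admissible for $(x,d)$ for all sufficiently small $\alpha>0$.*

(ii) *If $\bar d$ is admissible for $(x,d)$ and $G_i(x;\bar d)=\{\xi_i\}$, then $\xi=\xi_1-\xi_2$ satisfies $\xi^Td=f'(x;d)$ and $\xi\in\partial f(x)$.*

*Proof.* (i) For distinct vertices $a,b$ of $\partial f_i(x)$, the polynomial $\alpha\mapsto(a-b)^T\bar d(\alpha)$ is nonzero, because the coefficient of $\alpha^j$ is $\pm(a_j-b_j)$ for $j=1,\dots,n$. There are finitely many such polynomials, so some interval $(0,\alpha_0]$ contains none of their roots. On this interval, the values $a^T\bar d(\alpha)$ put the vertices in a strict order independent of $\alpha$. The top vertex is the only element of $G_i(x;\bar d(\alpha))$, and letting $\alpha\downarrow0$ shows that it lies in $G_i(x;d)$.

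(ii) The equality follows from (1) and $\xi_i\in G_i(x;d)$. For every $v\in\mathbb{R}^n$,

$$f'(x;\bar d+v)-f'(x;\bar d)=\lim_{t\downarrow0}\frac{f(x+t\bar d+tv)-f(x+t\bar d)}{t}\le f^\circ(x;v). \tag{5}$$

Since $\xi_i$ is the strict maximizer for $\bar d$ among finitely many vertices, it remains the maximizer for $\bar d+v$ when $v$ is small. The left side of (5) then equals $\xi^Tv$. Thus $\xi^Tv\le f^\circ(x;v)$ for small $v$, and hence for all $v$ by positive homogeneity. By (2), $\xi\in\partial f(x)$. □

### 3.2. Algorithm.

We now recall the escape procedure of [9].

**Algorithm 1** (escape procedure). The data are $x\in\mathbb{R}^n$, $m_1,\delta\in(0,1)$, and $\varepsilon>0$.

- *Step* 0. Take a unit vector $d_1$, and put $\tilde x=x$ and $k=1$.
- *Step* 1. Take a direction $\bar d_k$ of the form (4) that is admissible for $(\tilde x,d_k)$. With $G_i(\tilde x;\bar d_k)=\{\xi_{i,k}\}$, put $\xi_k=\xi_{1,k}-\xi_{2,k}$.
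- *Step* 2. Let $\bar u_k$ be the point of least norm in $C_k=\operatorname{conv}\{\xi_1,\dots,\xi_k\}$. If $\|\bar u_k\|\le\delta$, return $x^+=x$.
- *Step* 3. Put $d_{k+1}=-\bar u_k/\|\bar u_k\|$. If $f'(x;d_{k+1})>-m_1\|\bar u_k\|$, put $\tilde x=x$, increase $k$ by one, and go to Step 1.
- *Step* 4. Compute
$$\beta^*=\max\{\beta\ge0\mid f(x+\beta d_{k+1})-f(x)\le-m_1\beta\|\bar u_k\|\}. \tag{6}$$
If $\beta^*\ge\varepsilon$, return $x^+=x+\beta^*d_{k+1}$. Otherwise put $\tilde x=x+\beta^*d_{k+1}$, increase $k$ by one, and go to Step 1.

*Remark* 3.2. In [9], the parameter $\alpha$ in Step 1 is understood to be small enough for Theorem 4.8 there to apply. Parts (i) and (ii) of that theorem say exactly that $\bar d_k$ is admissible. Also, [9] takes the maximum in (6) over $\beta>0$, a set that may be empty when $f'(x;d_{k+1})=-m_1\|\bar u_k\|$. Allowing $\beta=0$ defines the step in this case and changes nothing otherwise.

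**Theorem 3.3.** *Suppose that Assumption* A1 *holds and $f$ is bounded below. Then Algorithm* 1 *is well defined and stops after finitely many iterations, with one of two outcomes:*

(a) *$x^+=x$, and the last $\bar u_k$ satisfies $\bar u_k\in\partial^G_\varepsilon f(x)$ and $\|\bar u_k\|\le\delta$;*

(b) *$f(x^+)\le f(x)-m_1\varepsilon\delta$.*

*Proof.* Step 1 is possible by Lemma 3.1(i). The set in (6) is closed, contains $0$, and is bounded because $f$ is bounded below, so $\beta^*$ exists. Every $\tilde x$ lies in $B_\varepsilon(x)$. Hence the $\xi_k$ are bounded, and $C_k\subseteq\partial^G_\varepsilon f(x)$ by Lemma 3.1(ii). A return in Step 2 therefore gives (a), while a return in Step 4 gives (b).

If iteration $k$ does not return, then the next point $\tilde x$ and the next subgradient satisfy

$$\xi_{k+1}^Td_{k+1}=f'(\tilde x;d_{k+1})\ge-m_1\|\bar u_k\|. \tag{7}$$

The equality is Lemma 3.1(ii). If $\tilde x$ was set in Step 3, the inequality follows from the test made there. If $\tilde x$ was set in Step 4, it holds because otherwise the condition in (6) would remain valid slightly beyond $\beta^*$.

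By (3), $\xi_j^Td_{k+1}\le-\|\bar u_k\|$ for all $j\le k$. Subtracting this from (7) gives

$$\|\xi_{k+1}-\xi_j\|\ge(\xi_{k+1}-\xi_j)^Td_{k+1}\ge(1-m_1)\|\bar u_k\|>(1-m_1)\delta. \tag{8}$$

The sequence $(\xi_k)$ is thus bounded and separated, so it is finite. □

## 4. The double bundle method.

We first recall the model and the method of [9], and then prove termination.

### 4.1. Model and search direction.

For $i=1,2$, the method keeps a finite *bundle* $\mathcal B_i$ of pairs $(z,\eta)$ with $\eta\in\partial f_i(z)$. It always contains a pair $(x,\xi_i(x))$ at the current point $x$. The cutting plane models

$$\hat f_i(y)=\max_{(z,\eta)\in\mathcal B_i}\{f_i(z)+\eta^T(y-z)\}$$

therefore satisfy $\hat f_i\le f_i$ and $\hat f_i(x)=f_i(x)$. (In [9] the same affine functions are stored by means of linearization errors.) Put

$$\Delta_1(d)=\hat f_1(x+d)-f_1(x),\qquad \Delta_2(d)=f_2(x)-\hat f_2(x+d),\qquad \Delta=\Delta_1+\Delta_2.$$

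For $t>0$, the search direction $d_t$ is any global solution of

$$\min_{d\in\mathbb{R}^n}\ \Delta(d)+\frac{1}{2t}\|d\|^2. \tag{9}$$

Let $\mu$ bound the norms of the subgradients in $\mathcal B_2$. Then $\Delta_1(d)\ge-\|\xi_1(x)\|\|d\|$ and $\Delta_2(d)\ge-\mu\|d\|$, so (9) has a solution. These bounds and a comparison with $d=0$ give

$$-(\|\xi_1(x)\|+\mu)\|d_t\|\le\Delta(d_t)\le-\frac{1}{2t}\|d_t\|^2. \tag{10}$$

### 4.2. Algorithm.

The second assumption of [9] concerns the starting point $x_0$.

*Assumption* A2. The level set $\mathcal F_0=\{x\in\mathbb{R}^n\mid f(x)\le f(x_0)\}$ is compact.

The parameters are $\delta,r,c,m_1,m_2\in(0,1)$, $\varepsilon,\varepsilon_1>0$, and $R>1$. Algorithms and steps are numbered as in [9], where $\mu$ is written $\|\xi_{2,\max}\|$.

**Algorithm 2** (DBDC).

- *Step* 0. For $i=1,2$, take $\xi_i(x_0)\in\partial f_i(x_0)$ and put $\mathcal B_i=\{(x_0,\xi_i(x_0))\}$. Put $k=0$.
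- *Step* 1. Let $x_{k+1}$ be the point returned by Algorithm 3 for $x=x_k$. If $x_{k+1}=x_k$, stop with $x^*=x_k$.
- *Step* 2. For $i=1,2$, keep any subset of $\mathcal B_i$ and add a pair $(x_{k+1},\xi_i(x_{k+1}))$ with $\xi_i(x_{k+1})\in\partial f_i(x_{k+1})$. Increase $k$ by one and go to Step 1.

**Algorithm 3** (main iteration at $x$).

- *Step* 0. If $\|\xi_1(x)-\xi_2(x)\|<\delta$, go to Step 3.
- *Step* 1. Let $\mu$ be the largest norm of a subgradient in $\mathcal B_2$. Put
$$t_{\min}=\frac{r\varepsilon_1}{2(\|\xi_1(x)\|+\mu)} \tag{11}$$
and take any $t\in[t_{\min},Rt_{\min}]$.
- *Step* 2. Solve (9). If $\|d_t\|\ge\delta$, go to Step 4.
- *Step* 3. Run Algorithm 1 at $x$ and return $x^+$.
- *Step* 4. Put $y=x+d_t$. If $f(y)-f(x)\le m_2\Delta(d_t)$, return $y$.
- *Step* 5.
  - (a) If $y\notin\mathcal F_0$ and $\|d_t\|>\varepsilon_1$, replace $t$ by $t-r(t-t_{\min})$ and go to Step 2.
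  - (b) Otherwise, take $\eta_i\in\partial f_i(y)$ for $i=1,2$ and add $(y,\eta_1)$ to $\mathcal B_1$. If $\Delta_2(d_t)\ge0$, add $(y,\eta_2)$ to $\mathcal B_2$. If $f(y)-f(x)\ge-m_2\Delta(d_t)$, replace $t$ by $t-c(t-t_{\min})$. Both tests use the model of Step 2.
- *Step* 6. Replace $\mu$ by $\max\{\mu,\|\eta_2\|\}$, recompute $t_{\min}$ from (11), and go to Step 2.

### 4.3. Convergence.

Put

$$T=\frac{Rr\varepsilon_1}{2\delta},\qquad \theta=\frac{\delta^2}{2T}.$$

**Lemma 4.1.** *Whenever Algorithm* 3 *reaches Step* 4, *we have*

$$t\le T,\qquad \Delta(d_t)\le-\theta,\qquad \|d_t\|\le r\varepsilon_1\,t/t_{\min}.$$

*Proof.* Step 1 is reached only if $\|\xi_1(x)\|+\mu\ge\|\xi_1(x)-\xi_2(x)\|\ge\delta$, so initially $t\le T$. Afterwards $t_{\min}$ never increases, and $t$ only moves down towards $t_{\min}$. Hence $0<t\le T$ throughout. The second claim now follows from (10) and $\|d_t\|\ge\delta$. Finally, (10) gives $\|d_t\|\le2t(\|\xi_1(x)\|+\mu)$, which is the third claim by (11). □

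**Theorem 4.2.** *Under Assumption* A2, *each run of Algorithm* 3 *executes Step* 5 *only finitely often.*

*Proof.* A point $y$ stored in Step 5(b) lies in $\mathcal F_0$ or within distance $\varepsilon_1$ of $x$. These points therefore form a bounded set. Let $L_1>0$ bound the norms of the subgradients of $f_1$ on it.

Suppose that $(y,\eta_1)$ is about to be added to $\mathcal B_1$, and let $(z,\eta)$ be any pair added to $\mathcal B_1$ earlier in the same run. Then

$$\begin{aligned}(1-m_2)\theta&<f(y)-f(x)-\Delta(d_t)\\&=\big(f_1(y)-\hat f_1(y)\big)-\big(f_2(y)-\hat f_2(y)\big)\\&\le f_1(y)-f_1(z)-\eta^T(y-z)\\&\le(\eta_1-\eta)^T(y-z)\le2L_1\|y-z\|.\end{aligned}$$

The first line uses the failure of the test in Step 4 and $\Delta(d_t)\le-\theta$. The third uses $(z,\eta)\in\mathcal B_1$ and $\hat f_2\le f_2$, and the fourth uses $\eta_1\in\partial f_1(y)$. The stored points are thus bounded and separated, so Step 5(b) occurs finitely often.

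Once Step 5(b) has ceased to occur, $t_{\min}$ is constant, and each Step 5(a) multiplies $t-t_{\min}$ by $1-r$. If this went on forever, we would eventually have $rt<t_{\min}$. Lemma 4.1 would then give $\|d_t\|<\varepsilon_1$, which excludes Step 5(a). □

We can now prove the main theorem of [9].

**Theorem 4.3** ([9, Theorem 5.9]). *Suppose that Assumptions* A1 *and* A2 *hold, and let $\delta\in(0,1)$ and $\varepsilon>0$. Then every main iteration is finite, and after finitely many of them Algorithm* 2 *stops at a point $x^*$ such that*

$$\|\xi^*\|\le\delta\quad\text{for some }\xi^*\in\partial^G_\varepsilon f(x^*).$$

*Proof.* By Assumption A2 and continuity, $f$ is bounded below. Theorems 3.3 and 4.2 show that each main iteration is finite. If it ends with outcome (a) of Theorem 3.3, then Algorithm 2 stops, and the last $\bar u_k$ serves as $\xi^*$. Otherwise it ends with outcome (b) or in Step 4 of Algorithm 3. By Theorem 3.3 and Lemma 4.1, it then lowers $f$ by at least

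$$\sigma=\min\{m_1\varepsilon\delta,\ m_2\theta\}>0,$$

and Algorithm 2 continues. This can happen at most $(f(x_0)-\inf f)/\sigma$ times. □

*Remark* 4.4. The proof uses only two properties of the bundle $\mathcal B_2$: it contains $(x,\xi_2(x))$, and its subgradients have norm at most $\mu$. It therefore also covers the variants in [9, section 5.3], where the size of $\mathcal B_2$ is limited or $(y,\eta_2)$ is always inserted.

## 5. Supplementary results.

The proof of Theorem 4.3 needed no iteration bound for the escape procedure. Since [9, Theorem 4.11] supplies a bound independent of $n$, we show that (7) yields one that is at least as good. The potential used below is familiar from online maximum margin algorithms [13], and a bound of the same order in $L/\delta$ is proved for a related method in [11].

**Proposition 5.1.** *Under the assumptions of Theorem* 3.3, *let $L>\delta$ bound the norms of the elements of $\partial^G_\varepsilon f(x)$. Put $\rho=L^2/\delta^2$ and $a=(1-m_1)^2$. Then Algorithm* 1 *makes at most $\lceil(\rho-1)/a\rceil+1$ iterations.*

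*Proof.* Suppose that there are $N\ge2$ iterations, and put $w_k=\bar u_k/\|\bar u_k\|^2$ for $k\le N-1$. Let $k\le N-2$. By (3), $w_{k+1}^Tu\ge1$ for all $u\in C_{k+1}$. Taking $u=\bar u_k$ gives $w_k^T(w_{k+1}-w_k)\ge0$. Taking $u=\xi_{k+1}$ and using (7) gives $(w_{k+1}-w_k)^T\xi_{k+1}\ge1-m_1$. Hence

$$\|w_{k+1}\|^2\ge\|w_k\|^2+\|w_{k+1}-w_k\|^2\ge\|w_k\|^2+a/L^2.$$

Since $\|w_1\|\ge1/L$ and $\|w_{N-1}\|<1/\delta$, we obtain $N-2<(\rho-1)/a$. □

The bound in [9] is $\lceil Q\rceil+1$ with $Q=\ln\rho/(-\ln(1-a/(8\rho)))$. Because $-\ln(1-s)\le2s$ on $[0,1/2]$, we have $Q\ge4\rho\ln\rho/a\ge4(\rho-1)/a$. Proposition 5.1 therefore implies that bound.

The same separation arguments also allow weaker assumptions.

**Proposition 5.2.** *The conclusion of Theorem* 4.3 *remains true after either or both of the following changes.*

(i) *Assumption* A2 *is replaced by $\inf f>-\infty$, with $\mathcal B_2$ updated exactly as in Algorithm* 3.

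(ii) *Assumption* A1 *is dropped, and Step* 1 *of Algorithm* 1 *instead takes any $\bar d_k$ with $\|\bar d_k-d_k\|\le1/k$ for which both sets $G_i(\tilde x;\bar d_k)$ are singletons.*

*Proof.* (i) Apart from bounding $f$ below, Assumption A2 served only to bound the points $y$ in Theorem 4.2. Fix a run of Algorithm 3. A pair enters $\mathcal B_2$ only if $\Delta_2(d_t)\ge0$. In that case (10) holds with $0$ in place of $\mu$, so $\|d_t\|\le2T\|\xi_1(x)\|$. Thus the subgradients in $\mathcal B_2$ are bounded throughout the run, say by $\mu'$. Applying (10) with $\mu'$ gives $\|y-x\|\le2T(\|\xi_1(x)\|+\mu')$ for every trial point.

(ii) The convex function $f_i'(\tilde x;\cdot)$ is differentiable almost everywhere. It is differentiable at $d$ exactly when $G_i(\tilde x;d)$ is a singleton, whose element is then the gradient [15, Corollary 23.5.3, Theorems 25.1 and 25.5]. So $\bar d_k$ exists. Replacing $v$ by $sv$ in (5), dividing by $s$, and letting $s\downarrow0$ gives $\xi_k\in\partial f(\tilde x)$.

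Let $L_1$ bound the norms of the subgradients of $f_1$ on $B_\varepsilon(x)$. By (1),

$$\xi_{1,k}^Td_k\ge f_1'(\tilde x;\bar d_k)-L_1/k\ge f_1'(\tilde x;d_k)-2L_1/k,\qquad \xi_{2,k}^Td_k\le f_2'(\tilde x;d_k).$$

Hence $\xi_k^Td_k\ge f'(\tilde x;d_k)-2L_1/k$, and the lower bound in (8) decreases by at most $2L_1/(k+1)$. An infinite sequence $(\xi_k)$ would still have a bounded separated tail, which is impossible. □

## 6. Conclusions.

We have reproved the finite termination of the double bundle method under its original assumptions of polytope subdifferentials and a compact initial level set. The escape procedure is finite because its subgradients are separated, and the main iteration stores finitely many cuts because their base points are separated. Every main iteration except the last lowers the objective by a fixed amount.

Like the theorem in [9], our results concern the exact method, in which $C_k$ and $\mathcal B_1$ are not truncated during an inner loop. They make no claim about implementations that truncate or aggregate these two sets.
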